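\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\MP}{MP}
\allowdisplaybreaks

\title{On the tradeoff between samples and quantum communication\\ in cross-platform verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold $N$ copies each of unknown states $\rho$ and $\sigma$ of dimension $d=2^n$. Joint local measurements and classical communication are free. We ask how many qubits they must exchange in total to compare their states. Earlier lower bounds in this model become trivial after $O(n)$ qubits. We prove the following tradeoffs.
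\begin{itemize}
\item \textbf{Equality testing with interaction}: Testing whether two states of rank at most $r$ are equal or far takes $\tilde\Theta(1+r/\sqrt N)$ qubits, from the unrestricted sample complexity $N\approx r$ up to $N\approx\sqrt{dr}$. Thus sample-optimal verification of mixed states can require exponentially many ebits.
\item \textbf{Equality testing with one-way communication}: The cost is $\tilde\Theta(1+r^2/N)$ qubits up to $N\approx\max\{\sqrt{dr},d^{2/5}r^{4/5}\}$, where it drops to zero. This gives the whole one-way tradeoff for every rank, up to logarithmic factors.
\item \textbf{Inner product estimation}: Estimating $\tr(\rho\sigma)$ to error $\eps$ takes $\Theta\bigl(\eps^{-1}\log\frac{d}{\eps N^2}\bigr)$ qubits for $\eps^{-2}\lesssim N\lesssim\sqrt d$. One-way protocols take $\tilde\Theta(\eps^{-2})$ qubits up to $N\approx\sqrt d/\eps$.
\end{itemize}
These results address two questions of Gong, Haferkamp, Ye and Zhang, on the role of purity and on a total budget of quantum communication. The interactive bounds come from analytic continuation in the inverse rank. The one-way bound for mixed states comes from a moment inequality for the number of maximally entangled pairs in a state of small Schmidt rank.
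\end{abstract}

\section{Introduction}

Cross-platform verification asks whether two quantum devices prepare the same state, when neither state has a known description~\cite{Elben}. Classical messages between two laboratories are cheap, and transmitted qubits are expensive. With classical messages alone, estimating the inner product of two $d$-dimensional states to error $\eps$ takes $\Theta(\max\{\eps^{-2},\sqrt d/\eps\})$ copies, by a theorem of Anshu, Landau and Liu~\cite{ALL}. For pure states and constant error, Arunachalam and Schatzki~\cite{AS} showed that the number of copies falls exponentially with the number of transmitted qubits. In that setting $O(\log d)$ qubits are as good as an unlimited channel.

Real devices prepare mixed states, and benchmarks call for small errors. Gong, Haferkamp, Ye and Zhang~\cite{GHYZ} studied both features. They obtained nearly tight bounds for single-copy measurements with a quantum budget for each pair of copies. They also introduced a mixed-state decisional inner product problem. For purity about $1/r$ and no quantum communication, they placed its sample complexity between $\Omega(\sqrt{dr})$ and $O(r\sqrt d)$. They asked for the true dependence on purity, and for the complexity when local measurements are joint and the budget is a total one. We treat these questions together, in the following model.

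\begin{definition}[$q$-qubit protocols]
Alice holds $\rho^{\otimes N}$ and Bob holds $\sigma^{\otimes N}$. They share randomness but no entanglement. In an \emph{interactive} $q$-qubit protocol, they apply arbitrary local operations and exchange any number of classical messages, together with at most $q$ qubits in total. In a \emph{one-way} $q$-qubit protocol, Alice sends a single message, made of $q$ qubits and a classical string of any length. The answer must be correct with probability at least $2/3$.
\end{definition}

For a given problem, let $Q(N)$ and $Q^{\to}(N)$ be the least sufficient $q$ for interactive and one-way protocols. By teleportation, $Q(N)$ is also the number of ebits needed to solve the problem by local operations and classical communication (LOCC). Throughout, $d=2^n$ is sufficiently large, $c$ and $C$ denote small and large absolute constants, and a tilde hides powers of $\log d$.

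\begin{problem}[Equality testing at rank $r$]\label{prob:eq}
The states $\rho,\sigma$ have rank at most $r$. Decide whether $\rho=\sigma$ or $\frac12\|\rho-\sigma\|_1\ge\frac12$.
\end{problem}

With unlimited quantum communication, this problem takes $\Theta(r)$ copies~\cite{OW,BOW}. Our main result gives the communication cost of approaching that rate.

\begin{theorem}[Equality testing]\label{thm:eq}
Let $1\le r\le d$, let $N\ge r\log^C d$, and put $N_0=\max\{\sqrt{dr},\,d^{2/5}r^{4/5}\}$. For Problem~\ref{prob:eq}:
\begin{enumerate}
\item[(a)] If $N\le c\sqrt{dr}$, then $Q(N)=\tilde\Theta(1+r/\sqrt N)$.
\item[(b)] If $N\le cN_0$, then $Q^{\to}(N)=\tilde\Theta(1+r^2/N)$.
\item[(c)] If $N\ge N_0\log^C d$, then $Q(N)=Q^{\to}(N)=0$.
\end{enumerate}
The lower bounds hold without logarithmic losses.
\end{theorem}

For $q\ge\log^Cd$, the one-way sample complexity is therefore
\[
\tilde\Theta\bigl(\operatorname{median}\{r,\ r^2/q,\ d^{2/5}r^{4/5}\}\bigr).
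\]
For $r\le d^{1/3}$ we have $N_0=\sqrt{dr}$, so the interactive tradeoff is complete as well. In that range the $\Omega(\sqrt{dr})$ bound of~\cite{GHYZ} is tight up to logarithms, and the interactive sample complexity for $q\ge\log^Cd$ is $\tilde\Theta(\max\{r,r^2/q^2\})$.

Mixed states thus behave very differently from pure ones. For ranks up to $d/\mathrm{polylog}(d)$, verification from $\tilde O(r)$ copies takes $\tilde\Theta(\sqrt r)$ qubits, which is exponential in $n$ for states of extensive entropy. Without interaction it takes $\tilde\Theta(r)$ qubits, so Alice can do little better than send her copies. At full rank, one-way protocols need $\tilde\Theta(d^{6/5})$ copies for every budget from zero to $d^{4/5}$ qubits.

Accuracy has a similar effect, even for pure states.

\begin{problem}[Inner product estimation]\label{prob:ip}
Estimate $\tr(\rho\sigma)$ to additive error $\eps$, for arbitrary $\rho,\sigma$.
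\end{problem}

\begin{theorem}[Inner product estimation]\label{thm:ip}
Let $\eps\le1/20$ and $N\ge C/\eps^2$. For Problem~\ref{prob:ip}:
\begin{enumerate}
\item[(a)] If $N\le c\sqrt d$, then $Q(N)=\Theta\bigl(\frac1\eps\log\frac{d}{\eps N^2}\bigr)$. The lower bound holds for all $N\le c\sqrt{d/\eps}$.
\item[(b)] If $N\le c\sqrt d/\eps$, then $\Omega(\eps^{-2})\le Q^{\to}(N)\le O(\eps^{-2}\log d)$.
\end{enumerate}
\end{theorem}

The range in (b) is the largest possible, since $Q^{\to}(N)=0$ for $N\ge C\sqrt d/\eps$~\cite{ALL}. When $N$ and $1/\eps$ are polynomial in $n$, part (a) gives the cost $\Theta(n/\eps)$, compared with $O(n/\eps^2)$ for repeated swap tests.

\subsection{Related works}

\paragraph{Comparing unknown states.}
The effect of limited quantum communication was raised in~\cite{ALL} and in the survey~\cite{AA}. The closest result is the lower bound $N=\Omega(\sqrt{d/2^q}/\eps)$ of~\cite{AS}, which is trivial for $q\ge n$. That paper also suggests that mixed states can be tested for equality by LOCC from $O(d)$ copies. Theorem~\ref{thm:eq}(b) excludes this for one-way protocols, even with $o(d)$ qubits. Part (c) improves on the $O(d^{3/2})$ copies achievable with single-copy measurements~\cite{CLO}.

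\paragraph{Other resource tradeoffs.}
Li et al.~\cite{Li} give optimal bounds for the bounded-memory purity estimation problem of~\cite{GHYZ}. Chen, Doosti, Sweke and Wadhwa~\cite{CDSW} certify a known state in a network where each node holds one copy and sends a short message. Wadhwa and Chen~\cite{WC} limit the number of copies measured together. They use the unbiased estimator of~\cite{PSTW} for testing, as we do in part (c).

\paragraph{Techniques.}
Partial transposition was used to bound permutation coefficients of a measurement by Harrow~\cite{Harrow}, and to obtain sharp single-copy bounds by Akresh and Beckey~\cite{AB}. Our interactive bounds adapt the outline of Razborov's method~\cite{Razborov}: an estimate that loses a factor $2^q$ is combined with boundedness on a real interval. For mixed states, independent copies do not supply a long enough interval around zero. We extend it to negative inverse rank.

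The one-way bound for inner products uses the reduction from indexing to Gap-Hamming~\cite{JKS}, Nayak's argument~\cite{Nayak}, and the fixed reference component of~\cite{ALL}. Its LOCC step is related to Tsang's bound for weak thermal light~\cite{Tsang}. The protocols use distributed quantum queries~\cite{BCW}, qubitization~\cite{LC}, and the weak swaps of Lloyd, Mohseni and Rebentrost~\cite{LMR}.

\subsection{Outlook}

\paragraph{The remaining interactive ranges.}
We do not determine $Q(N)$ for equality testing when $r>d^{1/3}$ and $\sqrt{dr}\lesssim N\lesssim N_0$. Nor do we determine it for inner product estimation when $\sqrt{d/\eps}\lesssim N\lesssim\sqrt d/\eps$. Our interactive proofs use only the norm of a partial transpose, and these ranges may require more of the structure of LOCC.

\paragraph{Rounds and accuracy.}
Interaction saves a square root in both problems. It is open how many rounds this saving requires, and how Theorem~\ref{thm:eq} depends on a small trace distance.

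\subsection{Roadmap}
Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:eq} proves the lower bounds of Theorem~\ref{thm:eq}, and Section~\ref{sec:ip} proves those of Theorem~\ref{thm:ip}. Section~\ref{sec:upper} gives the protocols.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. The swap of registers $i,j$ is $S_{ij}$, and $\psi=\ket\psi\bra\psi$. Falling and rising factorials are $x^{\underline k}$ and $x^{\overline k}$. The \emph{advantage} of a protocol on two input distributions is the absolute difference of its acceptance probabilities.

\subsection{Partial transposition}
Let $\Gamma$ denote transposition of Bob's registers.

\begin{lemma}\label{lem:ppt}
The accepting operator $M$ of a $q$-qubit protocol satisfies $0\le M\le I$ and $\|M^\Gamma\|\le2^q$.
\end{lemma}
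\begin{proof}
Replace the quantum messages by teleportation through a state $\Phi$ of $q$ ebits on $A'B'$. The resulting LOCC test $\tilde M$ and its complement are separable, so $0\le\tilde M^\Gamma\le I$. Now $M^\Gamma=\tr_{A'B'}(\tilde M^\Gamma\Phi^\Gamma)$ and $\|\Phi^\Gamma\|_1=2^q$.
\end{proof}

\subsection{A brief review of permutations and shapes}
Let $\fS_A$ be the permutations of a set $A$ of $k$ registers. Let $|\pi|$ be $k$ minus the number of cycles of $\pi$. The content of the box $(i,j)$ of a Young diagram is $\ct=j-i$. We use these standard facts~\cite{GW,OV}.

\begin{enumerate}
\item[(F1)] The space $(\CC^d)^{\otimes k}$ decomposes as $\bigoplus_{\lambda\vdash k}V^d_\lambda\otimes\CC^{f_\lambda}$, where $\dim V_\lambda^d=\frac{f_\lambda}{k!}\prod_{\square\in\lambda}(d+\ct\square)$. We call $\lambda$ the \emph{shape} and write $\Pi_\lambda$ for its projector, a real symmetric matrix. Also $\Sym^k(\CC^d\otimes\CC^r)\cong\bigoplus_\lambda V_\lambda^d\otimes V_\lambda^r$.
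\item[(F2)] The Jucys--Murphy elements $X_i=\sum_{h<i}S_{hi}$ commute. The eigenvalue of $X_i$ is the content of the box that register $i$ adds to the shape of the first $i-1$ registers. Moreover,
\[
\Xi_A(z):=\sum_{\pi\in\fS_A}z^{|\pi|}\pi=\prod_{i=1}^k(1+zX_i)=\sum_\lambda\Pi_\lambda\prod_{\square\in\lambda}(1+z\ct\square).
\]
In particular, $\Xi_A(1/r)\ge0$ for every positive integer $r$.
\item[(F3)] The shape of a subset of registers is contained in the shape of the whole set. The numbers of rows and of columns are subadditive over disjoint sets of registers.
\end{enumerate}

A shape is \emph{$\Lambda$-bounded} if it has at most $\Lambda$ rows and at most $\Lambda$ columns.

\begin{lemma}\label{lem:shape}
If $\|\rho\|\le p$ and $\Lambda\ge C(\sqrt N+pN)$, then the shape measured on $\rho^{\otimes N}$ is $\Lambda$-bounded except with probability $10^{-3}$.
\end{lemma}
\begin{proof}
The shape is distributed as the RSK shape of a word drawn i.i.d.\ from the spectrum of $\rho$ (see~\cite{OW}). Its first row is the length of the longest weakly increasing subsequence. Its first column is that of the longest strictly decreasing one. A given set of $k$ letters is weakly increasing with probability $\frac1{k!}\sum_{\pi}\tr(\pi\rho^{\otimes k})\le(1+kp)^k/k!$, and strictly decreasing with probability at most $1/k!$. For $k=\lceil\Lambda\rceil$, a union bound gives $2\bigl(e^2N(1+kp)/k^2\bigr)^k\le10^{-3}$.
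\end{proof}

\section{Lower bounds for equality testing}\label{sec:eq}

\subsection{Interactive protocols}\label{sec:interactive}

We use the fixed-spectrum decision problem of~\cite{GHYZ}, with a flat spectrum.

\begin{theorem}\label{thm:interactive}
Let $r\le d$ and $N\le\min\{r^2,d/8\}$. Let $P,P'$ be independent Haar random projectors of rank $r$. An interactive $q$-qubit protocol distinguishes $(\rho,\sigma)=(P/r,P/r)$ from $(P/r,P'/r)$ with advantage at most
\[
0.01+C\Bigl(\frac{(q+1)\sqrt N}{r}+\frac{N^2}{dr}\Bigr).
\]
\end{theorem}

Let $A$ and $B$ be the sets of Alice's and Bob's registers. Using shared randomness, we may assume that $M$ commutes with every $U^{\otimes2N}$. It then lies in the span of the permutation operators, which are linearly independent because $d\ge2N$.

For $X$ in this algebra, let $\tau(X)$ be its coefficient of the identity. Then $\tau$ is a tracial state, and $\tau(X)=\bra eX\ket e$ for every basis string $e$ with distinct letters. Since $\tr(\pi(P/r)^{\otimes2N})=r^{-|\pi|}$,
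\begin{equation}\label{eq:flat}
\tr\bigl(X(P/r)^{\otimes2N}\bigr)=\tau\bigl(X\,\Xi_{A\cup B}(1/r)\bigr).
\end{equation}
We will replace $1/r$ by a complex variable, while holding the distribution of the two local shapes fixed.

A \emph{matching} $\fm$ is a set of disjoint pairs in $A\times B$. Write $S_\fm$ for the product of their swaps, and $J(\fm)$ for the matched subset of $B$.

\begin{lemma}[Expansion in matchings]\label{lem:matching}
For $|z|<1/N$,
\[
\Xi_A(z)^{-1}\,\Xi_B(z)^{-1}\,\Xi_{A\cup B}(z)=\sum_{\fm}z^{|\fm|}\,\Xi_{J(\fm)}(z)^{-1}S_\fm .
\]
\end{lemma}
\begin{proof}
Fix $I\subseteq A$ and $J\subseteq B$ of size $k$. Identify them through one matching, with swap operator $S$. The permutations that move exactly $I$ into $B$ and exactly $J$ into $A$ form the set $(\fS_A\times\fS_B)S$.

Order $A$ with $I$ first. Every element of $\fS_A$ is uniquely $t_N\cdots t_{k+1}a$, where $a\in\fS_I$ and each $t_i$ is the identity or a transposition $(h\,i)$ with $h<i$. The same holds for $B$. Multiplying a permutation that fixes $i$ by $(h\,i)$ raises $|\cdot|$ by one. So this set contributes to $\Xi_{A\cup B}$ the amount
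\[
\Xi_A\Xi_I^{-1}\;\Xi_B\Xi_J^{-1}\sum_{a\in\fS_I,\,b\in\fS_J}z^{|(a,b)S|}\,(a,b)S .
\]
On $I\cup J$, the permutation $(a,b)S$ has as many cycles as $g=ab$ has on $I$. Hence $|(a,b)S|=k+|g|$. Also $(a,b)S=(g,1)(b^{-1},b)S$, and $(b^{-1},b)S$ runs over the swaps of all perfect matchings between $I$ and $J$. The last sum is therefore $z^k\,\Xi_I\sum_\fm S_\fm$, over those matchings. Summing over $I$ and $J$ proves the identity.
\end{proof}

The next lemma says that each swap across the cut costs a factor $O(1/d)$. It holds for $N$ as large as $d/8$.

\begin{lemma}\label{lem:coefficient}
Let $d\ge8N$ and $Y=Y_A\otimes Y_B$. Suppose that $Y_A,Y_B$ are nonnegative combinations of shape projectors, with $Y_A^2\le\Xi_A(1/r)$ and $Y_B^2\le\Xi_B(1/r)$. For every $R$ in the span of $\fS_B$ and every matching $\fm$ of size $k$,
\[
|\tau(MYRS_\fm Y)|\le2^q\,\|R\|\,(4/d)^k\prod_{j=0}^{k-1}(1+j/r^2).
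\]
\end{lemma}
\begin{proof}
Since $Y$ commutes with $R$, the quantity is $\tau(XS_\fm)$ with $X=YMRY$. Choose disjoint alphabets $E_1,E_2\subset[d]$ of size $h=\lfloor d/2\rfloor-N$. Fill the unmatched registers with fixed distinct letters outside $E_1\cup E_2$. Let $\ket{a,b}$ be the string with $k$-tuples $a$ and $b$ on Alice's and Bob's matched registers. For tuples $a$ over $E_1$ and $b$ over $E_2$, each without repetitions,
\[
\tau(XS_\fm)=\bra{a,b}X\ket{b,a}=\bra{a,a}X^\Gamma\ket{b,b},\qquad X^\Gamma=YR^{\mathsf T}M^\Gamma Y.
\]
Averaging over $a$ and $b$ gives $\bra uR^{\mathsf T}M^\Gamma\ket v$, where $\ket u=\E_aY\ket{a,a}$ and $\ket v=\E_bY\ket{b,b}$.

Use $Y^2\le\Xi_A(1/r)\otimes\Xi_B(1/r)$ to bound $\|u\|^2$. The entry of $\Xi_A(1/r)$ between the strings with tuples $a$ and $a'$ is $r^{-|\pi|}$ if $a'$ is the rearrangement of $a$ by $\pi$, and zero otherwise. The same is true for $B$. Thus
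\[
\|u\|^2\le\frac1{h^{\underline k}}\sum_{\pi\in\fS_k}r^{-2|\pi|}=\frac1{h^{\underline k}}\prod_{j=0}^{k-1}(1+j/r^2),
\]
and likewise for $v$. Finally, $h-k+1\ge d/4$ and $\|M^\Gamma\|\le2^q$.
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $p$ be holomorphic near the disc $|z|\le z_0$. Suppose $|p|\le1$ on $[-z_0,z_0]$ and $|p|\le e^b$ on the disc, where $b\ge1$. Then $|p(x)-p(0)|\le8b|x|/z_0$ on $[-z_0,z_0]$.
\end{lemma}
\begin{proof}
The harmonic measure of the arc in either half-disc is $\frac2\pi\bigl|\arg\frac{z_0+z}{z_0-z}\bigr|\le2|z|/z_0$. Since $\log|p|$ is subharmonic, $|p|\le e$ on $|z|\le z_0/(2b)$. The Schwarz lemma gives the claim on this smaller disc. For the remaining $x$, the claimed bound exceeds $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interactive}]
As $N\le r^2$, Lemma~\ref{lem:shape} applies with some $\Lambda=O(\sqrt N)$. We may assume $r\ge2\Lambda$, since otherwise the bound is trivial. Let $\Pi=\Pi_A\otimes\Pi_B$ project onto $\Lambda$-bounded shapes on both sides. Define
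\[
Y=\bigl(\Pi\,\Xi_A(1/r)\,\Xi_B(1/r)\bigr)^{1/2},\qquad
L(z)=\Pi\,\Xi_A(z)^{-1}\Xi_B(z)^{-1}\Xi_{A\cup B}(z),
\]
with inverses taken on the range of $\Pi$. All these factors commute. The function
\[
p(z)=\tau\bigl(MYL(z)Y\bigr)
\]
is holomorphic for $|z|<1/\Lambda$. The expansion of Lemma~\ref{lem:matching}, multiplied by $\Pi$, extends to this disc by (F2) and (F3). Put $z_0=1/(2\Lambda)$.

\emph{The two hypotheses are the points $1/r$ and $1/d$.}
By~\eqref{eq:flat}, $p(1/r)=\tr(M\Pi(P/r)^{\otimes2N})$. The same formula on $A$ alone, at ranks $r$ and $d$, gives
\[
\E(P/r)^{\otimes N}=d^{-N}\,\Xi_A(1/r)\,\Xi_A(1/d)^{-1}.
\]
Applying~\eqref{eq:flat} at rank $d$ then gives $p(1/d)=\E\tr\bigl(M\Pi\,(P/r)^{\otimes N}\otimes(P'/r)^{\otimes N}\bigr)$. Since $\Pi$ commutes with the inputs, each value is within $0.002$ of the corresponding acceptance probability.

\emph{The real interval.}
On the range of $\Pi$, the joint shape is $2\Lambda$-bounded by (F3). So $YL(x)Y\ge0$ for all $x\in[-z_0,z_0]$, including negative $x$. Only the empty matching contributes to $\tau(YL(x)Y)$, which therefore equals $\tau(Y^2)\le1$. Hence $0\le p(x)\le1$.

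\emph{The complex disc.}
For $|z|\le z_0$ and $|J|=k$, we have $\|\Pi_B\Xi_J(z)^{-1}\|\le2^k$. There are at most $N^{2k}/k!$ matchings of size $k$. The product in Lemma~\ref{lem:coefficient} is at most $2^k$, because $k\le N\le r^2$. Thus
\[
|p(z)|\le2^q\exp\bigl(16|z|N^2/d\bigr).
\]
Apply Lemma~\ref{lem:analytic} with $b=1+q+8N^2/(d\Lambda)$. It gives $|p(1/r)-p(1/d)|\le32b\Lambda/r$, as required.
\end{proof}

\subsection{One-way protocols}

Here we use random induced states: $\rho$ is the first marginal of a Haar random $\psi$ on $\CC^d\otimes\CC^r$. Put $D=dr$.

\begin{theorem}\label{thm:oneway}
Let $r\le d$ and $N\le r^2$. A one-way $q$-qubit protocol distinguishes equal induced states from independent ones with advantage at most $0.01+\sqrt{e^{y}-1}$, where
\[
y=\frac{CN}{r^2}\Bigl(q+\frac{N^{3/2}}{d}\Bigr).
\]
\end{theorem}

In this bound, an unlimited classical message is worth $O(N^{3/2}/d)$ qubits. The proof expresses the value of a message through a count of maximally entangled pairs.

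Consider two groups of $N$ registers. Let $\Phi_{ij}=S_{ij}^\Gamma/d$ be the maximally entangled projector between register $i$ of the first group and register $j$ of the second. Define
\[
T_k=\sum_{\mathbf i,\mathbf j}\Phi_{i_1j_1}\cdots\Phi_{i_kj_k}\ \ge0,
\]
where $\mathbf i$ and $\mathbf j$ range over ordered $k$-tuples without repetitions. Thus $T_0=I$, and $T_k=0$ for $k>N$.

\begin{lemma}[Pair moments]\label{lem:pairs}
Let $v$ be a unit vector of Schmidt rank at most $2^q$ between the two groups, supported on $\Lambda$-bounded shapes in each. Then for every $k$,
\[
u_k:=\bra vT_k\ket v\le\bigl(4N\Lambda/d+(1+2\Lambda/d)\,q\bigr)^k.
\]
\end{lemma}

For $q=0$, this bounds the Hilbert--Schmidt norms of $k$-body marginals, in the spirit of Christiansen's estimate for fermions~\cite{Christiansen}. The main point is that the dependence on $q$ is linear.

\begin{proof}
Put $b=2N\Lambda/d$ and $\kappa=1+2\Lambda/d$.

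\emph{Step 1: $u_k\le2^qb^k$.}
Let $\Pi_1,\Pi_2$ project onto bounded shapes in the two groups. Fix $\mathbf i$, and let $H_k=\sum_{\mathbf j}S_{i_1j_1}\cdots S_{i_kj_k}$. Set $J=\sum_jS_{i_kj}$ and $X=\sum_{t<k}S_{i_ti_k}$. Separating the terms of $H_{k-1}J$ with a repeated index $j$ gives
\[
H_k=H_{k-1}J-XH_{k-1}.
\]
The operator $J$ commutes with $\Pi_2$, and $X$ commutes with $\Pi_1$. By (F2), $\|J\Pi_2\|\le\Lambda$ and $\|X\Pi_1\|\le\Lambda$. By induction, $\|\Pi_1H_k\Pi_2\|\le(2\Lambda)^k$. For unit vectors $x,y$ of bounded shape, it follows that
\[
\bra{x,y}T_k\ket{x,y}=d^{-k}\sum_{\mathbf i}\bra{x,\bar y}H_k\ket{x,\bar y}\le b^k.
\]
Now apply the triangle inequality for $\|T_k^{1/2}\cdot\|$ to a Schmidt decomposition of $v$.

\emph{Step 2: on bounded shapes, for groups of any size, $T_1^2\le T_2+\kappa T_1$.}
These operators commute with permutations within each group. So we may fix both shapes. Let $\Pi$ be their joint projector, and let $\mu$ be the second shape. For $j\ne j'$ we have $\Phi_{ij}\Phi_{ij'}=\Phi_{ij}S_{jj'}/d$. Therefore
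\[
T_1^2=T_2+T_1+\frac1d\sum_{i,j}\Phi_{ij}\Bigl(\sum_{j'\ne j}S_{jj'}+\sum_{i'\ne i}S_{ii'}\Bigr).
\]
The sum of all transpositions in the second group acts as the scalar $c_\mu=\sum_{\square\in\mu}\ct\square$. Let $K_j$ be the sum of those that avoid $j$. Let $P_j$ project the second group without $j$ onto the shapes obtained by deleting a box of $\mu$. Then
\[
\sum_{j'\ne j}S_{jj'}\,\Pi=(c_\mu-K_j)P_j\,\Pi .
\]
The Hermitian operator $(c_\mu-K_j)P_j$ is at most $\Lambda$, and it commutes with $\Phi_{ij}$. Hence $\Pi\,\Phi_{ij}\sum_{j'\ne j}S_{jj'}\,\Pi\le\Lambda\,\Pi\Phi_{ij}\Pi$. The first group is treated in the same way, which proves the step.

\emph{Step 3: the ratios $u_k/u_{k-1}$ fall slowly.}
Suppose $u_k>0$, so that also $u_{k-1}>0$. Project $k-1$ ordered disjoint pairs of $v$ onto the maximally entangled state and remove them. Sum the resulting density operators over all choices of pairs, and divide by $u_{k-1}$. This gives a state $\omega$ on two smaller groups, supported on bounded shapes by (F3). It has $\tr(\omega T_1)=u_k/u_{k-1}$ and $\tr(\omega T_2)=u_{k+1}/u_{k-1}$. Since $\tr(\omega T_1)^2\le\tr(\omega T_1^2)$, Step 2 yields
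\[
u_{k+1}/u_k\ge u_k/u_{k-1}-\kappa.
\]
Suppose $k$ is the least index with $u_k>(2b+\kappa q)^k$. Then $u_k/u_{k-1}>2b+\kappa q$, so the next $q$ ratios all exceed $2b$. This gives $u_{k+q}>(2b)^{k+q}\ge2^qb^{k+q}$, contradicting Step 1.
\end{proof}

Next we bound what Bob can see. Let $s_N=\dim\Sym^N(\CC^D)$. For an operator $Z$ on this space, let $Z_k$ be its marginal on $k$ registers. Let $\MP(Z)=s_N\E_\psi[\tr(Z\psi^{\otimes N})\psi^{\otimes N}]$ be the measure-and-prepare channel.

\begin{lemma}\label{lem:mp}
$\displaystyle s_N\|\MP(Z)\|_2^2\le\sum_{k=0}^N\binom Nk^2\Bigl(\frac ND\Bigr)^k\|Z_k\|_2^2$.
\end{lemma}
\begin{proof}
Under conjugation by $U(D)$, the operators on $\Sym^N(\CC^D)$ split into inequivalent irreducible spaces $\mathcal E_0,\dots,\mathcal E_N$. Here $\mathcal E_k$ has highest weight $(k,0,\dots,0,-k)$. By Schur's lemma, $\MP$ acts on $\mathcal E_k$ as a scalar $\beta_k$. Each marginal map scales norms on $\mathcal E_k$ by a constant, and sends different $\mathcal E_k$ to orthogonal spaces. So it suffices to bound the left side by the $k$-th term for a single nonzero $Z\in\mathcal E_k$.

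Take $Z=(a_1^\dagger a_2)^k$ in bosonic notation. It is the compression of $N^{\underline k}(\ket1\bra2)^{\otimes k}\otimes I$, so $\|Z_k\|_2\ge\|Z\|_2^2/N^{\underline k}$. Summing over occupation numbers with total $N$,
\[
\|Z\|_2^2=k!^2\sum\binom{n_1+k}k\binom{n_2}k=k!^2\binom{N+D+k-1}{N-k},
\]
since the sum is the coefficient of $x^N$ in $x^k(1-x)^{-D-2k}$. Using $\E|\psi_1\psi_2|^{2k}=k!^2/D^{\overline{2k}}$,
\[
\beta_k=\frac{s_N\,(N^{\underline k})^2\,k!^2}{D^{\overline{2k}}\,\|Z\|_2^2}=\frac{N^{\underline k}}{(N+D)^{\overline k}}.
\]
Consequently
\[
\frac{s_N\beta_k^2\|Z\|_2^2}{\|Z_k\|_2^2}\le\frac{\beta_k^3D^{\overline{2k}}}{k!^2}
=\binom Nk^2\beta_k\,\frac{D^{\overline k}(D+k)^{\overline k}}{\bigl((N+D)^{\overline k}\bigr)^2}\le\binom Nk^2\Bigl(\frac ND\Bigr)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneway}]
We make three changes that can only help Bob. He receives copies of the purification of his state. Alice first measures and announces her shape, which does not disturb $\rho^{\otimes N}$. She also announces which Kraus operator occurred. Each classical message $a$ then has one Kraus operator $K_a$, of rank at most $2^q$ and supported on one shape $\lambda$. The law of $a$ is the same under both hypotheses.

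We can write $\rho=GG^\dagger/\|G\|_2^2$ for a $d\times r$ complex Gaussian matrix $G$. The standard bound $\E\|G\|=O(\sqrt d)$ gives $\|\rho\|=O(1/r)$ with probability $0.999$. By Lemma~\ref{lem:shape}, $\lambda$ is $\Lambda$-bounded with probability at least $0.99$, for some $\Lambda=O(\sqrt N)=O(d)$. Fix a message $a$ with such a shape.

Write $K_a^\dagger K_a\propto\theta=\sum_x\theta_x\ket x\bra x$, with $\theta_x>0$ and $\tr\theta=1$. Let $w_\lambda$ be the eigenvalue of $\E\rho^{\otimes N}$ on $\Pi_\lambda$. Define
\[
Z^{xy}=\frac{\Pi_{\Sym}(\ket y\bra x\otimes I)\Pi_{\Sym}}{s_Nw_\lambda},
\]
where $I$ acts on $(\CC^r)^{\otimes N}$. Then $\MP(Z^{xy})=\E[\bra x\rho^{\otimes N}\ket y\,\psi^{\otimes N}]/w_\lambda$. Up to an isometry on the message, Bob's conditional states in the equal and independent cases are
\[
\omega_1=\sum_{x,y}\sqrt{\theta_x\theta_y}\,\ket x\bra y\otimes\MP(Z^{xy}),\qquad\omega_0=\theta\otimes I/s_N.
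\]
By H\"older's inequality,
\begin{equation}\label{eq:chi}
\|\omega_1-\omega_0\|_1^2\le\|\omega_0^{-1/4}(\omega_1-\omega_0)\omega_0^{-1/4}\|_2^2=\sum_{x,y}\sqrt{\theta_x\theta_y}\;s_N\|\MP(Z^{xy})\|_2^2-1.
\end{equation}

We now remove the purifying registers. Let $W_k^{xy}$ be the marginal of $Z_k^{xy}$ on $(\CC^d)^{\otimes k}$. Since $Z^{xy}_k$ commutes with $U(r)$, (F1) gives operators $z_\nu$ on $V_\nu^d$ with
\[
Z^{xy}_k=\bigoplus_\nu z_\nu\otimes\frac I{\dim V_\nu^r},\qquad W^{xy}_k=\bigoplus_\nu z_\nu\otimes\frac I{f_\nu}.
\]
A column of height $h\le r$ contributes at least $r^{\underline h}\ge(r/e)^h$ to $\prod_{\square\in\nu}(r+\ct\square)$. So $\dim V_\nu^r\ge f_\nu(r/e)^k/k!$, and
\begin{equation}\label{eq:purifier}
\|Z_k^{xy}\|_2^2\le k!\,(e/r)^k\,\|W_k^{xy}\|_2^2 .
\end{equation}

For permutation-invariant $X$ we have $\tr(XW_N^{xy})=\bra x(\E\rho^{\otimes N})X\ket y/w_\lambda=\bra xX\ket y$. Hence $W_N^{xy}$ is the average of $\ket y\bra x$ under conjugation by permutations. Thus $N^{\underline k}W_k^{xy}$ is the sum of the marginals of $\ket y\bra x$ over ordered $k$-tuples. Put $\ket v=\sum_x\sqrt{\theta_x}\ket x\ket{\bar x}$. The identity $\tr[\Phi^{\otimes k}(X\otimes\bar X')]=d^{-k}\tr(XX'^\dagger)$ gives
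\begin{equation}\label{eq:pairs}
\sum_{x,y}\sqrt{\theta_x\theta_y}\,\|N^{\underline k}W_k^{xy}\|_2^2=d^k\bra vT_k\ket v.
\end{equation}

Insert Lemma~\ref{lem:mp}, \eqref{eq:purifier} and \eqref{eq:pairs} into \eqref{eq:chi}. The term $k=0$ cancels the $-1$, leaving
\[
\|\omega_1-\omega_0\|_1^2\le\sum_{k\ge1}\frac1{k!}\Bigl(\frac{eN}{r^2}\Bigr)^k\bra vT_k\ket v.
\]
The vector $v$ has Schmidt rank at most $2^q$. By Lemma~\ref{lem:pairs}, $\bra vT_k\ket v\le(C(q+N^{3/2}/d))^k$. Summing the series and averaging over $a$ proves the theorem.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:eq}}

Reducing $r$ by a constant factor, assume $r\le d/100$. In both ensembles, let $P_\rho$ project onto the support of $\rho$. Independent states satisfy $\E\tr(P_\rho\sigma)=r/d$, so their trace distance is at least $1/2$ with probability at least $0.98$. A protocol for Problem~\ref{prob:eq} therefore has advantage at least $0.3$. Fix a small constant $\eta$, and take $c$ much smaller.

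Suppose $N\le\eta r^2$. Theorem~\ref{thm:interactive} gives $q=\Omega(r/\sqrt N)$ in case (a). In case (b), the quantity $N^{5/2}/(dr^2)$ is at most $c^{5/2}$ if $r\ge d^{1/3}$, and at most $\eta^{5/2}$ otherwise. So Theorem~\ref{thm:oneway} gives $q=\Omega(r^2/N)$.

Suppose $N>\eta r^2$. It suffices to show $q\ge1$. In case (b) we must have $r<d^{1/3}$, since otherwise $N_0\le r^2$. So $N\le c\sqrt{dr}$ in both cases. By~\cite{ALL} (restated as \cite[Theorem 3.4]{AS}), LOCC distinguishes equal from independent Haar random pure states in dimension $D$ with advantage at most $e^{N^2/D}-1$. Applying this to the purifications of induced states excludes $q=0$. \qed

\section{Lower bounds for inner product estimation}\label{sec:ip}

\subsection{Interactive protocols}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ip}(a)]
The hypotheses give $N^2\le c^2d/\eps\le c^2dN$, so $d\ge8N$. Let $M$ accept when the estimate exceeds $1/2$, and symmetrize it as in Section~\ref{sec:interactive}. Let $\Sigma_k$ be the sum of the permutations that move exactly $k$ registers of $A$ into $B$. On pure states with $|\langle\psi|\phi\rangle|^2=f$, each of these has expectation $f^k$. The acceptance probability is therefore
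\[
p(f)=\sum_kg_kf^k,\qquad g_k=\tau(M\Sigma_k).
\]
Put $Y=(\Xi_A(1)\Xi_B(1))^{1/2}=N!\,\Pi_{\Sym}\otimes\Pi_{\Sym}$. The permutations in $\Sigma_k$ form one double coset of $\fS_A\times\fS_B$, of size $\binom Nk^2N!^2$. So $\Sigma_k=\binom Nk^2YS_\fm Y$ for any matching of size $k$. Lemma~\ref{lem:coefficient} with $r=1$ gives
\[
|g_k|\le2^qb^k/k!,\qquad b=4N^2/d.
\]

We have $0\le p\le1$ on $[0,1]$, and $p(\frac12+2\eps)-p(\frac12-2\eps)\ge\frac13$. Let $K=\lceil1/(72\eps)\rceil$, and suppose $\sum_{k\ge K}|g_k|\le1/12$. The truncation of $p$ to degree $K-1$ is then bounded by $13/12$ on $[0,1]$, and it rises by at least $1/6$ between the two points. By Bernstein's inequality, its derivative on $[\frac14,\frac34]$ is at most $3(K-1)<1/(24\eps)$. This is a contradiction.

Since $K\ge2b$, we conclude that $1/12<2^{q+1}(eb/K)^K$. For small $c$, this gives $q=\Omega\bigl(\frac1\eps\log\frac d{\eps N^2}\bigr)$.
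\end{proof}

\subsection{One-way protocols}

For $X\in\CC^D$, let $\ket{\mathrm{coh}(X)}$ be the $D$-mode coherent state with amplitude $X$.

\begin{lemma}\label{lem:coherent}
Let $Y\in\CC^D$ be a standard complex Gaussian vector, and let $\alpha,\beta>0$. Alice holds $\ket{\mathrm{coh}(\pm\alpha Y)}$ and Bob holds $\ket{\mathrm{coh}(\beta Y)}$. LOCC distinguishes the two signs with advantage at most $\alpha\beta\sqrt{8D}$.
\end{lemma}
\begin{proof}
An LOCC test has $0\le M^\Gamma\le I$. So it suffices to bound the trace distance of the partially transposed states, in which Bob's amplitude is $\beta\bar Y$.

Consider one mode and condition on $|Y_j|$. Averaging over the phase makes both states block diagonal in the photon number difference $n_A-n_B$, with blocks of rank one. The sign acts as $(-1)^{n_A}$, and each block has exactly one basis vector with $\min\{n_A,n_B\}=0$. The root fidelity is therefore at least
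\[
1-2\Pr[n_A\ge1,\ n_B\ge1]\ge1-2\alpha^2\beta^2|Y_j|^4.
\]
By joint concavity and multiplicativity, the total root fidelity is at least $1-4D\alpha^2\beta^2$. The Fuchs--van de Graaf inequality gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ip}(b)]
Put $D=d-1$, $m=\lfloor(20\eps)^{-2}\rfloor$ and $\beta^2=100N/D$. Draw uniform signs $s_1,\dots,s_m$ and independent standard complex Gaussian vectors $Y_1,\dots,Y_m\in\CC^D$. Let $X=m^{-1/2}\sum_is_iY_i$. Give Alice $\ket{\mathrm{coh}(\beta X)}$, and give Bob $B=B_1\cdots B_m$ with $B_i=\ket{\mathrm{coh}(\beta Y_i)}$.

Alice adds a mode of amplitude $\beta\sqrt D$ and measures the total photon number. Except with probability $0.01$, she obtains at least $N$ copies of the state $\psi_X\propto(\sqrt D,X)\in\CC^d$. She runs the protocol on them, or on a fixed state if she has too few. She sends a string $a$ and a $q$-qubit register $R$. For any chosen $i$, Bob can likewise obtain $N$ copies of $\psi_{Y_i}$. By Chebyshev's inequality, with probability $0.99$,
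\[
|\langle\psi_X|\psi_{Y_i}\rangle|^2=\frac{|D+\langle X,Y_i\rangle|^2}{(D+\|X\|^2)(D+\|Y_i\|^2)}=\frac14\Bigl(1+\frac{s_i}{\sqrt m}\Bigr)^2+O(D^{-1/2}).
\]
The error term is below $\eps$, because $C/\eps^2\le N\le c\sqrt d/\eps$. The two main terms differ by at least $20\eps$. So Bob recovers $s_i$ with probability at least $0.6$. By Fano's inequality and independence of the signs, $I(s:aRB)\ge0.02\,m$ bits.

On the other hand, $I(s:aRB)\le2q+I(s:aB)$. The chain rule and independence give
\[
I(s:aB)\le\sum_iI\bigl(s_i:aB_i\,\big|\,(s_j,Y_j)_{j\ne i}\bigr).
\]
Given the conditioning, Alice's state is a known displacement of $\ket{\mathrm{coh}(s_i\beta Y_i/\sqrt m)}$. Any measurement of $aB_i$ is an LOCC measurement of the inputs. By Lemma~\ref{lem:coherent}, the two states of $aB_i$ have trace distance at most $\beta^2\sqrt{8D/m}=O(c)$. The Holevo information of two equiprobable states, in bits, is at most their trace distance~\cite{Audenaert}. Hence $0.02\,m\le2q+O(c)\,m$, and $q=\Omega(\eps^{-2})$.
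\end{proof}

\section{Protocols with bounded quantum communication}\label{sec:upper}

\subsection{Measuring an average across the cut}

\begin{lemma}\label{lem:phase}
Let $H=\frac1L\sum_{l=1}^LH_l$, where each $H_l$ is Hermitian with $\|H_l\|\le\alpha$. Suppose each $H_l$ acts on Bob's system and on one $m$-dimensional register of Alice. With $O((1+\alpha/\delta)\log(2mL))$ qubits, the parties can sample a number that, with probability $0.99$, is within $\delta$ of the outcome of measuring $H$.
\end{lemma}
\begin{proof}
Alice keeps an index register and a qubit in the state $\ket g=L^{-1/2}\sum_l\ket l\ket0$. Define the reflection
\[
W=\sum_l\ket l\bra l\otimes\begin{pmatrix}H_l/\alpha&\sqrt{1-H_l^2/\alpha^2}\\ \sqrt{1-H_l^2/\alpha^2}&-H_l/\alpha\end{pmatrix}.
\]
To apply a controlled $W$, Alice coherently swaps the register selected by $l$ into a message register. She sends it along with the index, the qubit and the control. Bob acts and returns them, and Alice undoes the swap. This costs $O(\log(2mL))$ qubits.

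Since $\bra gW\ket g=H/\alpha$, each eigenvector of $H$ with eigenvalue $h$ generates an invariant subspace of $(2\ket g\bra g-I)W$ with eigenphases $\pm\arccos(h/\alpha)$. Orthogonal eigenvectors give orthogonal subspaces~\cite{LC}. Phase estimation with $O(1+\alpha/\delta)$ calls proves the lemma.
\end{proof}

\subsection{Equality testing for arbitrary spectra}

Large eigenvalues make an average of swaps too noisy for our purpose. We instead estimate a divergence that resembles a smoothed relative entropy. It is built from
\[
f(y)=\frac12-\frac1{1+(1+y)^2}.
\]
For $y\ge0$, this function is increasing and $0\le f(y)\le\frac12\min\{1,y\}$. On $[0,1]$ it has $f'\ge4/25$.

We use a constant number of batches of $N$ copies, which affects only constants. We may assume $N\le d^2$. Put $a=4(\ln N)/N$.

\begin{lemma}\label{lem:observable}
Let $0<T\le(2a)^{-1/2}$. There is a Hermitian operator $O_T$ on a test register $0$ and $N$ reference registers, with $\|O_T\|\le3$, such that the following holds for every reference state $\sigma^{\otimes N}$.
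\begin{enumerate}
\item[(i)] The expectation of $O_T$ over the references is within $1/N$ of $f(T\sigma)$ in operator norm.
\item[(ii)] For Hermitian $X$, the observable $\tr_0(X_0O_T)$ has variance at most $\displaystyle4a\tr\Bigl(\frac{T^2\sigma}{1+T^2\sigma^2}X^2\Bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $s=aT$, $\kappa=\sqrt{1-s^2}$ and $\xi=\kappa+a-ia$. Since $s^2\le a/2$, we have $|\xi|\ge1+a/2$. Define the unitaries $U_j=(\kappa+isS_{0j})\cdots(\kappa+isS_{01})$, and
\[
R=a\sum_{j=0}^N\xi^{-j-1}U_j,\qquad\|R\|\le2.
\]
Let $\tilde R$ be the average of $R$ over permutations of the references. Set $O_T=\frac12(I-\tilde R-\tilde R^\dagger)$.

The expectation of $U_j$ over the references is $\omega^j$, where $\omega=\kappa+is\sigma$ and $\|\omega\|\le1$. Summing the geometric series, the expectation of $R$ is
\[
(1-i-iT\sigma)^{-1}\bigl(1-(\omega/\xi)^{N+1}\bigr).
\]
This proves (i), because $|\xi|^{-N}\le1/N$.

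For (ii), use the seminorm $\|Z\|_\sigma^2=\tr(\sigma^{\otimes N}Z^\dagger Z)$. Taking the expectation over reference $l$ is an orthogonal projection $\E_l$ for this seminorm. Telescoping $U_j-\omega^j$ shows that $\tr_0(XR)$ minus its mean equals
\[
\sum_{l=1}^N is\,(1-\E_l)\tr_0\bigl(Xg_lS_{0l}U_{l-1}\bigr),\qquad g_l=a\sum_{j=l}^N\xi^{-j-1}\omega^{j-l}.
\]
The $l$-th term acts only on the first $l$ references and is annihilated by $\E_l$. So the terms are orthogonal.

The partial trace in the $l$-th term is $U_{l-1}Xg_l$, with register $0$ renamed $l$. Since $U_{l-1}$ is unitary, its squared seminorm is $\tr(\sigma|g_l|^2X^2)$. The geometric series gives $|g_l|^2\le4|\xi|^{-2l}(1+T^2\sigma^2)^{-1}$, and $s^2\sum_{l\ge1}|\xi|^{-2l}\le aT^2$. This proves the bound in (ii) for $R$.

Averaging over permutations does not increase the seminorm, so the bound holds for $\tilde R$. After averaging, the order of the factors in each $U_j$ is irrelevant. Hence $\tilde R^\dagger$ is the same construction with $i$ replaced by $-i$, and it obeys the same bound. The triangle inequality finishes the proof.
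\end{proof}

For the protocol without quantum communication, we use \cite[Theorem 1.9]{PSTW}. From $N$ copies of a state $\rho$ of rank at most $r$, it produces a Hermitian $\hat\rho$ with $\E\hat\rho=\rho$ and
\[
\E\hat\rho^{\otimes2}=\frac{N-1}N\rho^{\otimes2}+\frac1N(\rho\otimes I+I\otimes\rho)S+\frac{\ell}{N^2}S-\mathrm{Lower}.
\]
Here $\ell\le\min\{r,2\sqrt N\}$, and $\mathrm{Lower}$ is a nonnegative combination of operators $Z\otimes Z$ with $Z$ Hermitian. Pairing this with $X\otimes X$ and with $(G\otimes I)S$ gives, for Hermitian $X$ and $G\ge0$,
\begin{equation}\label{eq:estimator}
\begin{aligned}
\Var\tr(X\hat\rho)&\le\frac{2\|X\|^2}N+\frac{\ell\tr X^2}{N^2},\\
\E\tr(G\hat\rho^2)&\le\tr(G\rho^2)+\frac{2d\|G\|}N+\frac{\ell d\tr G}{N^2}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:eq}]
Let $T_*$ be the largest power of two that is at most $\min\{r,(2a)^{-1/2}\}$. With sums over $T=1,2,4,\dots,T_*$, put
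\[
O=\sum_TO_T,\qquad F(x)=\sum_Tf(Tx),\qquad\Psi(x)=\int_0^xF.
\]
The parties estimate the Bregman divergence
\[
\gamma=\tr\Psi(\rho)-\tr\Psi(\sigma)+\tr\bigl(\sigma F(\sigma)\bigr)-\tr\bigl(\rho F(\sigma)\bigr),
\]
which vanishes when $\rho=\sigma$.

\emph{The gap.}
Keeping only the largest $T\le\min\{T_*,1/x\}$ shows that $F'(x)\ge\frac1{13(x+1/T_*)}$ on $[0,1]$. Let $(\rho_i,u_i)$ and $(\sigma_j,v_j)$ be the eigenpairs of the two states, and let $\Delta=\rho-\sigma$. Then $\bra{u_i}\Delta\ket{v_j}=(\rho_i-\sigma_j)\langle u_i|v_j\rangle$. By Taylor's theorem,
\begin{align*}
\gamma&=\sum_{i,j}|\langle u_i|v_j\rangle|^2\bigl[\Psi(\rho_i)-\Psi(\sigma_j)-F(\sigma_j)(\rho_i-\sigma_j)\bigr]\\
&\ge\frac1{26}\sum_{i,j}\frac{|\bra{u_i}\Delta\ket{v_j}|^2}{\rho_i+\sigma_j+1/T_*}.
\end{align*}
In particular $\|\Delta\|_2^2\le78\gamma$. The operator $\operatorname{sign}\Delta$ has norm at most one and rank at most $2r$. Cauchy--Schwarz against its entries gives $\|\Delta\|_1^2\le26\gamma(2+2r/T_*)$. So in the far case,
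\[
\gamma\ge\gamma_0:=\frac{T_*}{104r},\qquad\frac1{\gamma_0}=\tilde O\Bigl(1+\frac r{\sqrt N}\Bigr).
\]
It suffices to estimate $\gamma$ within $\frac14\max\{\gamma,\gamma_0\}$ and compare with $\gamma_0/2$. Since $N\ge r\log^Cd$, a mean squared error of
\begin{equation}\label{eq:budget}
\tilde O\bigl((1+T_*\gamma)/N\bigr)
\end{equation}
is an arbitrarily small fraction of $\max\{\gamma,\gamma_0\}^2$. The biases from Lemma~\ref{lem:observable}(i) fit within this bound.

\emph{Variances.}
Write $V(X)=\tr_0(X_0O)$. By Lemma~\ref{lem:observable}(ii) and Cauchy--Schwarz over the scales, $\Var V(X)\le\tr(GX^2)$, where
\[
G=4a(1+\log_2T_*)\sum_T\frac{T^2\sigma}{1+T^2\sigma^2}.
\]
This operator satisfies
\[
\|G\|=\tilde O(T_*/N),\qquad\tr G=\tilde O(T_*^2/N),\qquad\tr(G\sigma^2)=\tilde O(1/N).
\]
Hence $\tr(G\rho^2)\le2\tr(G\sigma^2)+2\|G\|\|\Delta\|_2^2$ is within~\eqref{eq:budget}.

Let $\bar O_k$ be the average of $O$ over $k$ test registers that share the same references. Suppose each test register is in a state $X$. Tracing out two distinct test registers in a cross term of $\bar O_k^2$ leaves $V(X)^2$. Therefore
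\begin{equation}\label{eq:average}
\Var\bar O_k\le\Var V(X)+\|O\|^2/k.
\end{equation}

\emph{The three local terms.}
Bob estimates $\tr(\sigma F(\sigma))$ by measuring $\bar O_N$ on his own copies, with variance $\tilde O(1/N)$. For $\tr\Psi(\sigma)=\int_0^1\tr(\sigma F(t\sigma))\,dt$, he replaces $O$ by $\int_0^1\sum_TO_{tT}\,dt$. At $X=\sigma$, Lemma~\ref{lem:observable}(ii) gives at most $4a$ for every scale, so the variance is again $\tilde O(1/N)$. Alice estimates $\tr\Psi(\rho)$ in the same way and sends the result.

\emph{The term $\tr(\rho F(\sigma))$.}
Bob supplies the references, and Alice supplies the test state in one of three ways.

(a) They measure $\bar O_N$ to precision $\gamma_0/100$ by Lemma~\ref{lem:phase}. This costs $\tilde O(1/\gamma_0)$ qubits. By~\eqref{eq:average}, the variance of $\bar O_N$ is within~\eqref{eq:budget}.

(b) Alice sends $k=\lceil C\|O\|^2/\gamma_0^2\rceil\le N$ copies, and Bob measures $\bar O_k$. This costs $\tilde O(1+r^2/N)$ qubits. The additional variance in~\eqref{eq:average} is at most $\gamma_0^2/C$.

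(c) Alice sends the classical estimate $\hat\rho$, and Bob measures $V(\hat\rho)$. The conditional mean is $\tr(\tilde F\hat\rho)$, where $\tilde F$ is the expectation of $O$ over the references. The conditional variance is at most $\tr(G\hat\rho^2)$. We have $\|\tilde F\|=\tilde O(1)$, $\tr\tilde F^2=\tilde O(T_*+d/N^2)$, $\ell=\tilde O(T_*)$ and $T_*^2\le N$. By~\eqref{eq:estimator}, the total variance exceeds~\eqref{eq:budget} by at most $\tilde O(dT_*/N^2)$. This is a small fraction of $\gamma_0^2$ once $N^2T_*\ge dr^2\,\mathrm{polylog}(d)$. Since $T_*=\tilde\Theta(\min\{r,\sqrt N\})$, that holds for $N\ge N_0\log^Cd$.

In each case, Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Inner product estimation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:ip}]
For (b), Alice sends $O(\eps^{-2})$ copies and Bob runs swap tests.

For (a), we apply Lemma~\ref{lem:phase} to the partial swap test of~\cite{GHYZ}, with copies paired by collisions as in~\cite{AS}. Let $t=\Theta(\eps^{-2})$, with a large constant. Let $h$ be the largest power of two that is at most $\min\{d,\lfloor N/t\rfloor^2\}$. Put $b=\lceil\sqrt h\rceil$ and $m=d/h$.

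The parties use $t$ batches of $b$ copies. In each batch, they apply one shared Haar random unitary to every copy, measure $\log_2h$ of its qubits, and exchange the outcomes. A \emph{collision} is a pair of copies in one batch, one from each party, with equal outcomes. Let $H$ be $h/(b^2t)$ times the sum, over all collisions, of the swap of the remaining $m$-dimensional registers.

For one pair of copies, the operator $W=\sum_x\ket{x,x}\bra{x,x}\otimes S^{(m)}$ has $\tr W=d$ and $\tr(WS)=dm$. Its Haar average is therefore $\frac{d-m}{d^2-1}I+\frac{dm-1}{d^2-1}S$. So the outcome of $H$ has mean
\[
\frac{h(d-m)}{d^2-1}+\frac{d^2-h}{d^2-1}\tr(\rho\sigma),
\]
a known affine function of $\tr(\rho\sigma)$ with slope at least $1/2$.

Each outcome probability is $m$ times a convex combination of squared entries of a Haar random unitary. Its $k$-th moment is thus at most $k!/h^k$. By H\"older's inequality, the number $Z$ of collisions in one batch satisfies
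\[
\E Z^2\le2b^2/h+12b^3/h^2+24b^4/h^2=O(1).
\]
The outcome of $H$ is an average of $t$ independent variables, each bounded in absolute value by the $Z$ of its batch. So its variance is $O(1/t)$.

With probability $0.99$, there are $L=O(t)$ collisions in total; the parties abort otherwise. If $L=0$, then $H=0$. If not, Lemma~\ref{lem:phase} applies with $\alpha=O(1)$ and $\delta=\eps/10$. Since $m=O(1+d/(N^2\eps^4))$ and $N\le\sqrt d$, the cost is
\[
O\Bigl(\frac1\eps\log(2mL)\Bigr)=O\Bigl(\frac1\eps\log\frac d{\eps N^2}\Bigr).\qedhere
\]
\end{proof}

\end{document}
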